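\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal F}
\renewcommand{\P}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\Cl}{\mathcal C}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\mvq}{\textbf{\textit{mv-Q}}}
\newcommand{\lvk}{\textbf{\textit{lv-K}}}

\title{Strong Completeness of Many-Valued Modal Logic\\ beyond Finite Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
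Karniel and Kaminski proved the strong completeness of a labelled sequent calculus for modal logic over a finite chain of truth values, with arbitrary connectives. We determine how far this theorem extends. Namely, for any set of truth values, any connectives, and any unary modalities determined by the set of values at the successors, we define a finitary calculus whose labels are sets of truth values. If the labels generate a compact Hausdorff topology in which all truth tables are continuous, then the calculus is strongly complete and has the subformula property. Strong completeness refers here to closed hypotheses and open conclusions. For finitely many truth values, neither the condition nor this restriction excludes anything. Conversely, given Hausdorff labels and at least as many variables as truth values, the condition is necessary for any sound finitary calculus to be strongly complete. For infimum and supremum in a complete lattice with interval labels, a many-valued form of the usual rule of K is strongly complete exactly when the lattice and its dual are hypercontinuous and the connectives are continuous. Finally, we characterize the continuous modalities for which a modal rule with one premise suffices. For all other continuous modalities, in the language without propositional connectives, no bounded number of premises suffices.
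\end{abstract}

\section{Introduction}
\label{s: introduction}

A sequent calculus for the two-valued modal logic K results from the classical one by adding the single rule
\begin{equation}
\label{eq: classical}
\frac{\varphi_1,\ldots,\varphi_r \rightarrow \psi}
{\Box\varphi_1,\ldots,\Box\varphi_r \rightarrow \Box\psi}
\end{equation}
This calculus is strongly complete with respect to Kripke models. Karniel and Kaminski~\cite[Theorem~6]{KK}, building on~\cite{KF}, proved a many-valued version of this fact. Their sequents consist of formulas labelled with truth values, and their propositional connectives are arbitrary. They make three assumptions: the set of truth values is finite, it is linearly ordered, and the modalities are the infimum and the supremum.

In this paper we drop all three assumptions and find the exact extent of the theorem. The set of truth values $V$ is arbitrary, a modality is any function from subsets of $V$ to $V$, and formulas are labelled with open or closed subsets of $V$ taken from a fixed family. A calculus is called strongly complete if it derives every open sequent entailed by a set of closed sequents. When $V$ is finite and all its subsets are labels, every sequent is both open and closed, and this is the notion used in~\cite{KK}. We prove three characterizations.

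The first is Theorem~\ref{t: main}. Assume that the labels generate a Hausdorff topology. If $V$ is compact and all truth tables are continuous, then our calculus \mvq{} is strongly complete and has the subformula property. Otherwise, provided that there are at least $|V|$ variables, no sound finitary calculus is strongly complete. In particular, the equivalence of provability and entailment, for all sequents, extends to every finite $V$ with any connectives and any such modalities. Corollary~\ref{c: all sequents} tells for which infinite $V$ it extends in this unrestricted form.

The second, Theorem~\ref{t: lattice}, concerns infimum and supremum in an arbitrary complete lattice with interval labels. It needs neither the Hausdorff assumption nor additional variables. A direct counterpart of~\eqref{eq: classical} is strongly complete if and only if the lattice and its dual are hypercontinuous and the connectives are continuous in the interval topology. All finite lattices and all complete chains satisfy the condition on the lattice. A distributive lattice satisfies it if and only if it is completely distributive.

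The third, Theorem~\ref{t: premises}, explains the shape of the rules. The modal rules of~\cite{KK} have one premise, whereas ours may have many. In the compact and continuous case, one premise is enough if the modalities satisfy a convexity condition. If they do not, and there are no propositional connectives, then every sound and strongly complete calculus has rules with arbitrarily many premises. This happens already with two truth values.

Several general treatments of the finite-valued case precede~\cite{KK}. In~\cite{Fitting91,Fitting92}, sequent calculi are given over finite lattices, in a language with truth constants. In~\cite{Takano}, a weakly complete calculus with the subformula property is given for arbitrary connectives and one necessity operator subject to certain conditions. In~\cite{FL}, the modalities that we use are introduced, for finite $V$, under the name of distribution modalities, and are treated by tableaux with prefixes naming worlds. In~\cite{Bou}, Hilbert-style systems are given over finite residuated lattices. In~\cite{BCN}, compactness and the finite model property over finite lattices are obtained by translation into two-valued modal logic.

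For infinitely many values, modal calculi are known for particular sets of connectives on $[0,1]$. Among them are the infinitary system for {\L}ukasiewicz logic in~\cite{HT}, the continuous modal logic of~\cite{Baratella}, and the recent sequent calculus for non-expansive fuzzy modal logic in~\cite{GSW}.

The work closest to ours in the infinite case is on first-order logic. Compact Hausdorff spaces of truth values, with continuous connectives and quantifiers, are due to Chang and Keisler~\cite{CK}, who proved the compactness theorem for them. Takahashi~\cite{Takahashi} gave a Gentzen-style calculus for their logic. Thus, the idea that continuity yields compactness is not ours. What we add in this direction is a modal calculus that uses only subformulas and has no names for worlds. We are not aware of earlier versions of the converse, or of Theorems~\ref{t: lattice} and~\ref{t: premises}. We also borrow the use of sets as labels from~\cite{Hahnle}, and the idea of reading modal rules off the semantics of one transition step from coalgebraic logic~\cite{Schroder}.

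We proceed in the following order. Section~\ref{s: logic} defines the logic and the calculus and states the main theorem. Its sufficiency part is derived in Section~\ref{s: canonical} from a canonical model theorem, and its necessity part is proved in Section~\ref{s: necessity}. Section~\ref{s: lattices} is devoted to lattices and Section~\ref{s: premises} to the number of premises. In Section~\ref{s: extensions}, we extend the completeness results to frame conditions, in the lattice case, and to many-valued accessibility.

Note that our negative results concern sequents of labelled formulas. They do not exclude calculi for less expressive consequence relations, such as the preservation of one designated value.

\section{Many-valued modal logic with arbitrary modalities}
\label{s: logic}

Let $V$ be a set of at least two truth values and let $\P$ be an infinite set of propositional variables. The set of formulas $\F$ is generated from $\P$ by a set of propositional connectives and a set of unary modalities. The table of an $\ell$-ary connective is a function $\ast : V^\ell \rightarrow V$, and the table of a modality is a function $Q : 2^V \rightarrow V$.

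A \emph{Kripke model} $M = \langle W,R,I\rangle$ consists of a nonempty set $W$, a relation $R \subseteq W \times W$, and a function $I : W \times \P \rightarrow V$. The function $I$ is extended to all formulas by
\begin{itemize}
\item $I(u,\ast(\varphi_1,\ldots,\varphi_\ell)) = \ast(I(u,\varphi_1),\ldots,I(u,\varphi_\ell))$ and
\item $I(u,Q\varphi) = Q(\{ I(v,\varphi) : uRv \})$.
\end{itemize}
If $V$ is a complete lattice, then $\Box$ and $\Diamond$ denote the modalities whose tables are $\inf$ and $\sup$.

\begin{definition}
A \emph{labelling} of $V$ is a family of subsets of $V$, called \emph{closed labels}, that contains $\emptyset$ and $V$ and is closed under finite unions and intersections. The complements $\overline A = V \setminus A$ of closed labels are \emph{open labels}, and a \emph{label} is a set of either kind. We give $V$ the topology whose base consists of the open labels. The labelling is \emph{separating} if this topology is Hausdorff.
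\end{definition}

A finite set has just one separating labelling, which consists of all its subsets. On $[0,1]$, the finite unions of closed intervals with rational endpoints form a countable separating labelling. By a \emph{logic} we mean a set $V$ together with a labelling and the tables.

A \emph{labelled formula} is a pair $(\varphi,A)$ of a formula and a label. It holds at a world $u$ if $I(u,\varphi) \in A$. A \emph{sequent} $\Gamma \rightarrow \Delta$ is a pair of finite sets of labelled formulas. It holds at $u$ if some member of $\Gamma$ fails or some member of $\Delta$ holds at $u$. We use the same terms for an arbitrary function from formulas to $V$, called a \emph{valuation}, in place of $I(u,\cdot)$. A model satisfies a sequent if the sequent holds at all its worlds. For a set of sequents $\Sigma$ and a sequent $S$, we write $\Sigma \models S$ if every model that satisfies all members of $\Sigma$ satisfies $S$.

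A sequent is \emph{closed} if it has only open labels on the left and only closed labels on the right. It is \emph{open} if it has only closed labels on the left and only open labels on the right.

\begin{definition}
A \emph{calculus} is a set of inferences, each having finitely many sequents as premises and a sequent as conclusion. We write $\Sigma \vdash S$ if $S$ has a finite derivation from $\Sigma$. The calculus is \emph{sound} if $\Sigma \vdash S$ always implies $\Sigma \models S$. It is \emph{strongly complete} if $\Sigma \models S$ implies $\Sigma \vdash S$ for every set $\Sigma$ of closed sequents and every open sequent $S$.\footnote{Closed conclusions are reached by approximation. On $[0,1]$, for instance, $\Sigma$ entails $\rightarrow(\varphi,\{1\})$ if and only if it entails the open sequents $\rightarrow(\varphi,(a,1])$ for all rational $a<1$.}
\end{definition}

Our modal rule rests on the following notion, which records the values that formulas may take at the successors of a world.

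\begin{definition}
A \emph{profile} is a function $\pi : \F \rightarrow 2^V$ whose values are either all empty or all nonempty.
\begin{itemize}
\item It \emph{fits} a set of labelled formulas $\Gamma$ if $Q(\pi(\varphi)) \in A$ for every member of $\Gamma$ of the form $(Q\varphi,A)$.
\item It \emph{clashes} with a sequent $(\varphi,D) \rightarrow \Delta$ if $\pi(\varphi) \cap D \neq \emptyset$ and $\pi(\psi) \cap B = \emptyset$ for all $(\psi,B) \in \Delta$.
\end{itemize}
\end{definition}

The calculus \mvq{} has the axioms
\begin{equation}
\label{eq: label axiom}
(\varphi,A_1),\ldots,(\varphi,A_r) \rightarrow
\qquad\text{if } r \geq 1 \text{ and } A_1 \cap \cdots \cap A_r = \emptyset
\end{equation}
and
\begin{equation}
\label{eq: table axiom}
(\varphi_1,A_1),\ldots,(\varphi_\ell,A_\ell) \rightarrow (\ast(\varphi_1,\ldots,\varphi_\ell),B)
\qquad\text{if } \ast \text{ maps } A_1 \times \cdots \times A_\ell \text{ into } B
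\end{equation}
Its structural rules are the left and right shifts
\[
\frac{\Gamma,(\varphi,A) \rightarrow \Delta}{\Gamma \rightarrow \Delta,(\varphi,\overline A)}
\qquad\qquad
\frac{\Gamma \rightarrow \Delta,(\varphi,A)}{\Gamma,(\varphi,\overline A) \rightarrow \Delta}
\]
together with weakening and cut
\[
\frac{\Gamma \rightarrow \Delta}{\Gamma,\Gamma' \rightarrow \Delta,\Delta'}
\qquad\qquad
\frac{\Gamma \rightarrow \Delta,(\varphi,A) \qquad \Gamma',(\varphi,A) \rightarrow \Delta'}{\Gamma,\Gamma' \rightarrow \Delta,\Delta'}
\]
Its only modal rule is
\begin{equation}
\label{eq: modal}
\frac{(\varphi_1,D_1) \rightarrow \Delta_1 \qquad \cdots \qquad (\varphi_m,D_m) \rightarrow \Delta_m}{\Gamma \rightarrow}
\end{equation}
where $m \geq 0$ and every profile that fits $\Gamma$ clashes with at least one premise.

This side condition involves only the tables and the values of a profile at finitely many formulas. For finite $V$, checking it is a finite computation. The next three examples show the rule at work.

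\begin{example}
Let $V$ be the chain $1 < \cdots < n$. The necessity rule of~\cite{KK}, in our notation, is
\begin{equation}
\label{eq: kk}
\frac{(\varphi,\{k\}) \rightarrow \Gamma^\times}{(\Box\varphi,\{k\}),\Gamma \rightarrow} \qquad k \neq n
\end{equation}
where $\Gamma^\times$ consists of all $(\psi,\overline{[i,j]})$ such that $(\Box\psi,\{i\}),(\Diamond\psi,\{j\}) \in \Gamma$. If $\pi$ fits the antecedent of the conclusion, then $k \in \pi(\varphi)$, and $\pi(\psi) \subseteq [i,j]$ for all such $\psi,i,j$. Hence,~\eqref{eq: kk} is an instance of~\eqref{eq: modal}, and so is its dual for $\Diamond$.
\end{example}

\begin{example}
Let $V = [0,1]$ and let $x \supset y = \min(1,1-x+y)$. For rational $a,b \in [0,1]$ such that $d = a+b-1 > 0$, we have the following derivation.
\[
\begin{array}{lll}
1. & (p,[b,1]),(q,[0,d)) \rightarrow (p \supset q,[0,a)) & \mbox{axiom~\eqref{eq: table axiom}}\\
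2. & (q,[0,d)) \rightarrow (p,[0,b)),(p \supset q,[0,a)) & \mbox{from 1 by left shift}\\
3. & (\Box(p \supset q),[a,1]),(\Box p,[b,1]),(\Box q,[0,d)) \rightarrow & \mbox{from 2 by~\eqref{eq: modal}}\\
4. & (\Box(p \supset q),[a,1]),(\Box p,[b,1]) \rightarrow (\Box q,[d,1]) & \mbox{from 3 by left shift}
\end{array}
\]
\end{example}

\begin{example}
\label{e: noncontingency}
Let $V = \{0,1\}$ and let $Q$ be non-contingency: $Q(X) = 1$ if and only if $|X| \leq 1$.
\[
\begin{array}{lll}
1. & (q,\{1\}) \rightarrow (p,\{1\}) & \mbox{hypothesis}\\
2. & (q,\{0\}) \rightarrow (p,\{0\}) & \mbox{hypothesis}\\
3. & (Qp,\{1\}),(Qq,\{0\}) \rightarrow & \mbox{from 1 and 2 by~\eqref{eq: modal}}
\end{array}
\]
A profile that fits the antecedent of 3 has $\pi(q) = \{0,1\}$. Either $\pi(p) = \{0\}$ and it clashes with 1, or $\pi(p) = \{1\}$ and it clashes with 2.
\end{example}

Let $\K(V)$ be the set of all closed subsets of $V$, including $\emptyset$, with the \emph{Vietoris topology}. This topology is generated by the sets $\{X : X \subseteq U\}$ and $\{X : X \cap U \neq \emptyset\}$, where $U$ is open. The point $\emptyset$ is isolated. We use two standard facts about a compact Hausdorff space $V$: the space $\K(V)$ is compact Hausdorff, and the union of a compact subset of $\K(V)$ is closed in $V$~\cite{Michael}. Closure and interior are denoted by $\cl$ and $\inter$.

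\begin{definition}
\label{d: continuous}
A logic is \emph{continuous} if
\begin{itemize}
\item $V$ is compact and Hausdorff,
\item the table of every connective is continuous, and
\item the table of every modality $Q$ is continuous on $\K(V)$ and satisfies $Q(X) = Q(\cl X)$ for all $X \subseteq V$.
\end{itemize}
\end{definition}

A finite $V$ with its separating labelling is discrete, and so is $\K(V)$. Such a logic is therefore continuous, whatever its tables are.

\begin{theorem}
\label{t: main}
The calculus \mvq{} is sound. In addition, the following holds.
\begin{itemize}
\item[$(i)$] If the logic is continuous, then \mvq{} is strongly complete. Moreover, an open sequent $S$ entailed by a set $\Sigma$ of closed sequents has a derivation from $\Sigma$ that contains only subformulas of formulas occurring in $\Sigma$ or $S$.
\item[$(ii)$] Let the labelling be separating and let $|\P| \geq |V|$. If some sound calculus is strongly complete, then the logic is continuous.
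\end{itemize}
\end{theorem}

For soundness, only~\eqref{eq: modal} needs an argument. Let a model satisfy the premises, and suppose that all members of $\Gamma$ hold at $u$. The profile $\pi(\varphi) = \{I(v,\varphi) : uRv\}$ fits $\Gamma$, and so clashes with some premise $(\varphi_j,D_j) \rightarrow \Delta_j$. Then $(\varphi_j,D_j)$ holds at some successor of $u$, and no member of $\Delta_j$ holds there. This is a contradiction. Parts $(i)$ and $(ii)$ are proved in the next two sections.

\begin{corollary}
\label{c: all sequents}
Let the labelling be separating and let $|\P| \geq |V|$. The following are equivalent.
\begin{itemize}
\item[$(a)$] In \mvq{}, the relations $\vdash$ and $\models$ coincide on all sets of sequents and all sequents.
\item[$(b)$] The same is true of some calculus.
\item[$(c)$] The logic is continuous and every closed label is an open label.
\end{itemize}
In particular, $(a)$ holds for every finite $V$, with any connectives and modalities.
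\end{corollary}

\begin{proof}
Under $(c)$, every sequent is both open and closed, and Theorem~\ref{t: main} gives $(a)$. Clearly, $(a)$ implies $(b)$.

Assume $(b)$. By Theorem~\ref{t: main}, the logic is continuous. Let $A$ be a closed label and let $x \in A$. The sequents $\rightarrow (p,U)$, where $U$ ranges over the open labels containing $x$, entail $\rightarrow (p,A)$. By $(b)$, finitely many of them do. Considering one-world models, we see that the intersection of their labels is included in $A$. Thus, $A$ is a union of open labels. Being compact, it is a finite such union, that is, an open label.
\end{proof}

\section{The canonical model theorem and the proof of part $(i)$ of Theorem~\ref{t: main}}
\label{s: canonical}

Throughout this section the logic is continuous. We fix a set $\Sigma$ of closed sequents and a subformula-closed set $\Phi$ that contains all formulas of $\Sigma$. A sequent is called \emph{derivable} if it has a derivation from $\Sigma$ all of whose formulas belong to $\Phi$.

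A \emph{box} is a finite set of labelled formulas over $\Phi$. It is \emph{open} (\emph{closed}) if all its labels are open (closed) labels. A box $\Gamma$ is \emph{refutable} if $\Gamma \rightarrow$ is derivable. We denote by $[\Gamma]$ the set of valuations in the compact space $V^\Phi$ at which all members of $\Gamma$ hold.

The \emph{box of a sequent} $\Gamma \rightarrow \Delta$ is $\Gamma \cup \{(\varphi,\overline A) : (\varphi,A) \in \Delta\}$. It defines the set of valuations at which the sequent fails. By the shifts and weakening, a sequent is derivable if and only if its box is refutable. Closed sequents have open boxes, and open sequents have closed boxes.

\begin{lemma}
\label{l: cover}
If boxes $\Gamma_1,\ldots,\Gamma_s$, $s \geq 0$, are refutable and $[\Gamma] \subseteq [\Gamma_1] \cup \cdots \cup [\Gamma_s]$, then the box $\Gamma$ is refutable.
\end{lemma}

\begin{proof}
List the members of $\Gamma_1 \cup \cdots \cup \Gamma_s$ as $(\psi_1,A_1),\ldots,(\psi_t,A_t)$. Let $\Gamma'$ be obtained by adding to $\Gamma$, for each $k$, one of $(\psi_k,A_k)$ and $(\psi_k,\overline{A_k})$.

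If $[\Gamma'] = \emptyset$, then the labels of some formula in $\Gamma'$ have an empty intersection, and $\Gamma'$ is refutable by~\eqref{eq: label axiom} and weakening. Otherwise, take $v \in [\Gamma']$ and $j$ such that $v \in [\Gamma_j]$. For $(\psi_k,A_k) \in \Gamma_j$, we cannot have added $(\psi_k,\overline{A_k})$, since it fails at $v$. Hence $\Gamma_j \subseteq \Gamma'$, and $\Gamma'$ is refutable by weakening.

If $\Theta,(\psi,A)$ and $\Theta,(\psi,\overline A)$ are both refutable, then so is $\Theta$, by left shift and cut. Applying this for $k = t,\ldots,1$, we refute $\Gamma$.
\end{proof}

The set of worlds of the canonical model will be
\[
W_\Sigma = V^\Phi \setminus \bigcup \{ [\Gamma] : \Gamma \text{ is a refutable open box} \}
\]
It is closed in $V^\Phi$, and hence compact. Every derivable closed sequent holds at all its points. A derivable closed sequent of the form $(\varphi,D) \rightarrow \Delta$ will be called a \emph{test}.

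We shall use the following separation property. For a closed set $C \subseteq V$ and $y \notin C$,
\begin{equation}
\label{eq: separation}
\text{there are an open label } U \text{ and a closed label } A \text{ with } C \subseteq U \subseteq A \text{ and } y \notin A.
\end{equation}
Indeed, choose disjoint open labels $U_x \ni x$ and $U'_x \ni y$ for each $x \in C$. Let $U$ be the union of finitely many $U_x$ that cover $C$, and let $A$ be the union of the corresponding $\overline{U'_x}$.

\begin{lemma}
\label{l: separation}
\leavevmode
\begin{itemize}
\item[$(a)$] A closed box $\Gamma$ such that $[\Gamma] \cap W_\Sigma = \emptyset$ is refutable.
\item[$(b)$] Let $C_\psi$, $\psi \in \Phi$, be closed subsets of $V$ whose product is disjoint from $W_\Sigma$, and let $\varphi \in \Phi$. Then there is a test with the following property. Every profile $\pi$ such that $\pi(\varphi) \cap C_\varphi \neq \emptyset$ and $\pi(\psi) \subseteq C_\psi$ for all $\psi \in \Phi \setminus \{\varphi\}$ clashes with it.
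\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ The compact set $[\Gamma]$ is covered by the open sets $[\Gamma']$, where $\Gamma'$ is a refutable open box. Apply Lemma~\ref{l: cover} to a finite subcover.

$(b)$ Consider all triples $(\psi,U,A)$ such that $\psi \in \Phi$, $U$ is an open label, $A$ is a closed label, and $C_\psi \subseteq U \subseteq A$. By~\eqref{eq: separation}, the product of the $C_\psi$ is the intersection of the corresponding closed sets $[\{(\psi,A)\}]$. Since $W_\Sigma$ is compact, there are finitely many triples $(\psi_k,U_k,A_k)$ such that no point of $W_\Sigma$ satisfies all $(\psi_k,A_k)$. By $(a)$, the box of all $(\psi_k,A_k)$ is refutable.

Let $D$ be the intersection of those $U_k$ for which $\psi_k = \varphi$, or $V$ if there are none. Let $\Delta = \{(\psi_k,\overline{U_k}) : \psi_k \neq \varphi\}$. A valuation at which $(\varphi,D) \rightarrow \Delta$ fails satisfies all $(\psi_k,A_k)$. By Lemma~\ref{l: cover}, this sequent is a test. It has the required property, because $C_\varphi \subseteq D$ and $C_{\psi_k} \subseteq U_k$.
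\end{proof}

\begin{lemma}
\label{l: connectives}
If $u \in W_\Sigma$ and $\varphi = \ast(\varphi_1,\ldots,\varphi_\ell) \in \Phi$, then $u(\varphi) = \ast(u(\varphi_1),\ldots,u(\varphi_\ell))$.
\end{lemma}

\begin{proof}
Otherwise, there are disjoint open labels $U \ni u(\varphi)$ and $U' \ni \ast(u(\varphi_1),\ldots,u(\varphi_\ell))$. By continuity, there are open labels $A_i \ni u(\varphi_i)$ whose product is mapped into $U'$. Then $(\varphi_1,A_1),\ldots,(\varphi_\ell,A_\ell) \rightarrow (\varphi,\overline U)$ is a closed instance of~\eqref{eq: table axiom} that fails at $u$, which is impossible.
\end{proof}

So far, we have used neither the modal rule nor the continuity of the modalities. We turn to them now.

Let $\Omega \subseteq \K(V)^\F$ be the space of profiles all of whose values are closed. It consists of the empty profile and a power of $\K(V) \setminus \{\emptyset\}$, and so it is compact. For any test, the members of $\Omega$ that clash with it form an open set. For $u \in W_\Sigma$, put
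\[
\Omega_u = \{ \pi \in \Omega : Q(\pi(\varphi)) = u(Q\varphi) \text{ for all formulas } Q\varphi \in \Phi \}
\]
This is a closed subset of $\Omega$.

\begin{lemma}
\label{l: profiles}
Let $u \in W_\Sigma$ and let $T$ be a finite set of tests. Then some $\pi \in \Omega_u$ clashes with no member of $T$. For $|T| = 1$, this remains true when~\eqref{eq: modal} is restricted to one premise.
\end{lemma}

\begin{proof}
Let $O$ be the open set of members of $\Omega$ that clash with some member of $T$, and suppose that $\Omega_u \subseteq O$. Let $\Psi$ be the set of formulas of $\Phi$ that begin with a modality. Define the continuous map $f : \Omega \rightarrow V^\Psi$ by $f(\pi)(Q\varphi) = Q(\pi(\varphi))$.

The set $f(\Omega \setminus O)$ is compact, hence closed, and it does not contain the restriction of $u$ to $\Psi$. Some basic neighbourhood of this restriction is therefore disjoint from it. In other words, there is an open box $\Gamma$ over $\Psi$ such that $u \in [\Gamma]$ and every member of $\Omega$ that fits $\Gamma$ lies in $O$.

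Let $\pi$ be any profile that fits $\Gamma$. Since $Q(X) = Q(\cl X)$, the profile $\varphi \mapsto \cl \pi(\varphi)$ also fits $\Gamma$, and so clashes with some $(\varphi,D) \rightarrow \Delta$ in $T$. The open set $D$ meets $\cl\pi(\varphi)$, hence it meets $\pi(\varphi)$. Thus, $\pi$ clashes with the same test. Rule~\eqref{eq: modal}, with the premises $T$, now refutes $\Gamma$. This contradicts $u \in W_\Sigma$.
\end{proof}

By Lemma~\ref{l: profiles} and the compactness of $\Omega_u$, we may choose, for each $u \in W_\Sigma$, a profile $\pi_u \in \Omega_u$ that clashes with no test at all. If $W_\Sigma \neq \emptyset$, the \emph{canonical model} $M_\Sigma = \langle W_\Sigma,R_\Sigma,I_\Sigma\rangle$ is given by the following clauses.
\begin{itemize}
\item $u R_\Sigma v$ if and only if $v(\psi) \in \pi_u(\psi)$ for all $\psi \in \Phi$.
\item $I_\Sigma(u,p) = u(p)$ for $p \in \Phi$. The other variables receive arbitrary values.
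\end{itemize}

\begin{theorem}[The canonical model theorem]
\label{t: canonical}
For all $u \in W_\Sigma$ and $\varphi \in \Phi$, we have $I_\Sigma(u,\varphi) = u(\varphi)$.
\end{theorem}

\begin{proof}
We first show that, for $\varphi \in \Phi$,
\begin{equation}
\label{eq: existence}
\{ v(\varphi) : u R_\Sigma v \} = \pi_u(\varphi)
\end{equation}
The inclusion from left to right holds by definition. Suppose that $x \in \pi_u(\varphi)$ is missing from the left side. Put $C_\varphi = \{x\}$, and $C_\psi = \pi_u(\psi)$ for $\psi \neq \varphi$. The product of these sets is disjoint from $W_\Sigma$. By Lemma~\ref{l: separation}$(b)$, $\pi_u$ clashes with a test, contrary to its choice.

Now we argue by induction on the formula. Variables are covered by the definition, and connectives by Lemma~\ref{l: connectives}. For $Q\varphi \in \Phi$, the induction hypothesis,~\eqref{eq: existence}, and $\pi_u \in \Omega_u$ give
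\[
I_\Sigma(u,Q\varphi) = Q(\{v(\varphi) : u R_\Sigma v\}) = Q(\pi_u(\varphi)) = u(Q\varphi) \qedhere
\]
\end{proof}

\begin{proof}[Proof of part $(i)$ of Theorem~\ref{t: main}]
Let $\Phi$ consist of the subformulas of the formulas in $\Sigma$ and $S$, and suppose that $S$ is not derivable. Its box $\Gamma$ is closed and is not refutable. By Lemma~\ref{l: separation}$(a)$, there is $u \in [\Gamma] \cap W_\Sigma$. By Theorem~\ref{t: canonical}, $S$ fails at the world $u$ of $M_\Sigma$. The members of $\Sigma$ are derivable closed sequents, so, by the same theorem, $M_\Sigma$ satisfies them. Hence $\Sigma \not\models S$.
\end{proof}

\begin{remark}
If $V$ and $\Sigma$ are finite, this countermodel has at most $|V|^{|\Phi|}$ worlds. Thus, for finite $V$, entailment from finite sets of sequents is decidable, whatever the connectives and modalities are.
\end{remark}

\section{The proof of part $(ii)$ of Theorem~\ref{t: main}}
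\label{s: necessity}

Hypotheses can confine the values of a variable to a closed set. The difficulty is to force a given value to \emph{occur} at a successor, when nothing is known about the modality. We do so with auxiliary variables, using the next observation.\footnote{The device is akin to the simulation of necessity by means of auxiliary formulas in non-contingency logic~\cite{Kuhn}.}

\begin{lemma}
\label{l: markers}
If $Q$ is not constant on the nonempty subsets of $V$, then there are $c \in Z \subseteq V$ and a nonempty $Z' \subseteq V$ such that $Q(Z) \neq Q(\{c\})$ and $Q(Z') \neq Q(\emptyset)$.
\end{lemma}

\begin{proof}
If $Q(Z) = Q(\{c\})$ whenever $c \in Z$, then $Q(Z) = Q(V)$ for every nonempty $Z$. Hence $c$ and $Z$ exist, and one of $Z$ and $\{c\}$ can serve as $Z'$.
\end{proof}

\begin{proof}[Proof of part $(ii)$ of Theorem~\ref{t: main}]
By a \emph{condition} we mean a requirement of the form ``$\varphi_1 \in C_1$ or \ldots\ or $\varphi_r \in C_r$'' on the values of formulas at every world, where the $C_i$ are closed sets. Each closed set is an intersection of closed labels. So the condition is equivalent to the set of all closed sequents $\rightarrow (\varphi_1,A_1),\ldots,(\varphi_r,A_r)$ with $C_i \subseteq A_i$.

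If a set of conditions has no model, then the corresponding sequents entail the empty sequent, which is open. A derivation uses finitely many of them, and, by soundness, these have no model either. Consequently,
\begin{equation}
\label{eq: compactness}
\text{a set of conditions has a model if each of its finite subsets has one.}
\end{equation}

\noindent$\bullet$ \emph{The space $V$.}
Given a family of closed sets with the finite intersection property, apply~\eqref{eq: compactness} to the conditions $p \in C$, for $C$ in the family. The value of $p$ at any world of the resulting model belongs to all members of the family. Hence $V$ is compact. Since it is also Hausdorff, every closed set is the intersection of its closed neighbourhoods.

\medskip
\noindent$\bullet$ \emph{The connectives.}
Let $(x_1,\ldots,x_\ell,y)$ lie in the closure of the graph of $\ast$. Take the conditions $p_i \in C$, for all closed neighbourhoods $C$ of $x_i$, and $\ast(p_1,\ldots,p_\ell) \in C$, for all closed neighbourhoods $C$ of $y$. Each finite subset has a one-world model. A model of all of them shows that $\ast(x_1,\ldots,x_\ell) = y$. So the graph is closed, and a function into a compact space with a closed graph is continuous.

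\medskip
\noindent$\bullet$ \emph{The modalities.}
If $Q$ is constant on the nonempty sets, it satisfies Definition~\ref{d: continuous}. Otherwise, take $c$, $Z$, and $Z'$ from Lemma~\ref{l: markers}. Let $(X,y)$ lie in the closure of
\[
\{ (\cl Y,Q(Y)) : \emptyset \neq Y \subseteq V \}
\]
in $(\K(V) \setminus \{\emptyset\}) \times V$. It is enough to prove that $Q(X) = y$. This gives $Q(\cl Y) = Q(Y)$, and it shows that the graph of $Q$ on $\K(V) \setminus \{\emptyset\}$ is closed.

Take distinct variables $p$, $p'$, and $q_x$, $x \in X$, and consider the following conditions.
\begin{itemize}
\item[$(a)$] $p \in C$, for every closed neighbourhood $C$ of the set $X$.
\item[$(b)$] $Qp \in C$, for every closed neighbourhood $C$ of $y$.
\item[$(c)$] $q_x \in \{c\}$ or $p \in C$, for every $x \in X$ and every closed neighbourhood $C$ of $x$.
\item[$(d)$] $Qq_x \in \{Q(Z)\}$, for every $x \in X$.
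\item[$(e)$] $Qp' \in \{Q(Z')\}$.
\end{itemize}

Consider finitely many of them, in which $(c)$ and $(d)$ concern the points $x_1,\ldots,x_s$. Intersecting neighbourhoods, we may assume that there is one set $C_0$ in $(a)$, one set $C'$ in $(b)$, and one set $C_j$ for each $x_j$ in $(c)$. By the choice of $(X,y)$, there is a nonempty $Y$ such that $\cl Y \subseteq \inter C_0$, $\cl Y$ meets every $\inter C_j$, and $Q(Y) \in C'$. Then $Y$ meets every $C_j$.

Take as worlds the tuples $(a,z_1,\ldots,z_s,z') \in Y \times Z^s \times Z'$ such that, for each $j = 1,\ldots,s$, either $z_j = c$ or $a \in C_j$. Let the components of a tuple be the values of $p,q_{x_1},\ldots,q_{x_s},p'$, and let every world be accessible from every world. The tuples in which all $z_j$ equal $c$ show that $p$ ranges over the whole of $Y$, and $p'$ over the whole of $Z'$. The tuples with $a \in Y \cap C_j$ and $z_i = c$ for $i \neq j$ show that $q_{x_j}$ ranges over the whole of $Z$. Hence this model satisfies the chosen conditions.

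By~\eqref{eq: compactness}, some model satisfies all the conditions. Let $u$ be one of its worlds. By $(e)$, $u$ has a successor. By $(d)$, for every $x \in X$ it has a successor at which the value of $q_x$ is not $c$. By $(c)$, the value of $p$ at that successor is $x$. Together with $(a)$, this shows that the set of values of $p$ at the successors of $u$ is exactly $X$. Finally, $(b)$ gives $Q(X) = y$.
\end{proof}

\begin{remark}
\label{r: three variables}
If $V$ is a complete lattice and the modalities are $\Box$ and $\Diamond$, the assumption $|\P| \geq |V|$ is not needed. For $\Box$, fix $x \in X$ and keep $(c)$ and $(d)$ for this $x$ only. The same argument, now with three variables, produces a set $X_x$ such that $x \in X_x \subseteq X$ and $\inf X_x = y$. Therefore, $\inf X \leq y \leq x$. Since $x \in X$ is arbitrary, $y = \inf X$. The argument for $\Diamond$ is dual.
\end{remark}

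\section{Lattices of truth values}
\label{s: lattices}

In this section $V$ is a complete lattice with bounds $\bot \neq \top$, the modalities are $\Box$ and $\Diamond$, and the connectives are arbitrary. We write $\up a = \{x : a \leq x\}$ and $\dn a = \{x : x \leq a\}$. The \emph{interval labelling} is the least labelling in which all these sets are closed labels. Its topology is the \emph{interval topology}.

This topology need not be Hausdorff, but it is always compact~\cite{Frink}. Indeed, if a family of sets $\up a_i$ and $\dn b_j$ has the finite intersection property, then $\sup_i a_i$ lies in all of them, and Alexander's subbase lemma applies.

Labelled formulas of the forms $(\varphi,\up a)$ and $(\varphi,\dn a)$ are called \emph{bounds}. We put\footnote{The label $V$ is of both forms, and either reading is allowed.}
\[
(\varphi,\up a)^\sharp = (\Box\varphi,\up a)
\qquad\qquad
(\varphi,\dn a)^\sharp = (\Diamond\varphi,\dn a)
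\]
The calculus \lvk{} uses the interval labelling. It results from \mvq{} by replacing~\eqref{eq: modal} with
\begin{equation}
\label{eq: k}
\frac{\alpha_1,\ldots,\alpha_r \rightarrow \beta}{\alpha_1^\sharp,\ldots,\alpha_r^\sharp \rightarrow \beta^\sharp}
\end{equation}
where $r \geq 0$ and $\alpha_1,\ldots,\alpha_r,\beta$ are bounds. This rule has no side condition. It is sound, because $\alpha^\sharp$ holds at a world if and only if $\alpha$ holds at all its successors.

\begin{definition}[Cf.~\cite{GL}]
The lattice $V$ is \emph{hypercontinuous} if, whenever $x \not\leq y$, there are $b$ and $a_1,\ldots,a_r$ such that
\begin{equation}
\label{eq: hyper}
b \not\leq y, \qquad x \not\leq a_i \ \ (i = 1,\ldots,r), \qquad V = \up b \cup \dn a_1 \cup \cdots \cup \dn a_r
\end{equation}
\end{definition}

\begin{theorem}
\label{t: lattice}
For a complete lattice $V$ with the modalities $\Box$ and $\Diamond$ and any connectives, the following are equivalent.
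\begin{itemize}
\item[$(i)$] Both $V$ and its dual are hypercontinuous, and all connectives are continuous in the interval topology.
\item[$(ii)$] The calculus \lvk{} is strongly complete.
\item[$(iii)$] For some separating labelling of $V$, some sound calculus is strongly complete.
\end{itemize}
When they hold, \lvk{} has the subformula property stated in Theorem~\ref{t: main}$(i)$.
\end{theorem}

\begin{proof}
$(i) \Rightarrow (ii)$. Given~\eqref{eq: hyper}, let $U$ be the complement of $\dn a_1 \cup \cdots \cup \dn a_r$. We see that
\begin{equation}
\label{eq: approx}
\text{if } x \not\leq y, \text{ then } \up x \subseteq U \subseteq \up b \text{ for some open label } U \text{ and some } b \not\leq y.
\end{equation}
The dual statement holds as well. The open labels $U$ and $\overline{\up b}$ separate $x$ and $y$, so $V$ is compact Hausdorff. We may therefore use the notation of Section~\ref{s: canonical} and Lemmas~\ref{l: cover}--\ref{l: connectives} for \lvk{}. By Lemma~\ref{l: cover} and the definition of $W_\Sigma$,
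\begin{equation}
\label{eq: interior}
\text{a derivable sequent cannot fail on a whole neighbourhood in } V^\Phi \text{ of a point of } W_\Sigma.
\end{equation}
This time we define $u R_\Sigma v$, for $u,v \in W_\Sigma$, by
\begin{equation}
\label{eq: lattice relation}
u(\Box\psi) \leq v(\psi) \text{ for all } \Box\psi \in \Phi
\quad\text{and}\quad
v(\psi) \leq u(\Diamond\psi) \text{ for all } \Diamond\psi \in \Phi
\end{equation}

Fix $u \in W_\Sigma$. Let $\Lambda$ be the set of bounds $\alpha$ such that $\alpha^\sharp = (\theta,A)$, where $\theta \in \Phi$ and $u(\theta) \in \inter A$. Every $v \in W_\Sigma$ that satisfies all members of $\Lambda$ is a successor of $u$. Indeed, if $u(\Box\psi) \not\leq v(\psi)$, then~\eqref{eq: approx} gives a member $(\psi,\up b)$ of $\Lambda$ that fails at $v$, and dually for $\Diamond\psi$.

Let $\Box\varphi \in \Phi$, $x = \inf\{v(\varphi) : u R_\Sigma v\}$, and $y = u(\Box\varphi)$. By~\eqref{eq: lattice relation}, $y \leq x$. Suppose that $x \not\leq y$, and take $U$ and $b$ from~\eqref{eq: approx}. No point of $W_\Sigma$ satisfies both $\Lambda$ and $(\varphi,\overline U)$. By compactness and Lemma~\ref{l: separation}$(a)$, the box $\{\alpha_1,\ldots,\alpha_r,(\varphi,\overline U)\}$ is refutable for some $\alpha_1,\ldots,\alpha_r \in \Lambda$. By Lemma~\ref{l: cover}, $\alpha_1,\ldots,\alpha_r \rightarrow (\varphi,\up b)$ is derivable. By~\eqref{eq: k}, so is
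\[
\alpha_1^\sharp,\ldots,\alpha_r^\sharp \rightarrow (\Box\varphi,\up b)
\]
This sequent fails on a neighbourhood of $u$, by the definition of $\Lambda$ and because $b \not\leq y$. That contradicts~\eqref{eq: interior}. Hence $x = y$.

Dually, $u(\Diamond\varphi) = \sup\{v(\varphi) : u R_\Sigma v\}$ for $\Diamond\varphi \in \Phi$. Theorem~\ref{t: canonical} follows for this model by induction. Strong completeness and the subformula property follow from it as in Section~\ref{s: canonical}.

\medskip
$(ii) \Rightarrow (iii)$. It suffices to show that the interval labelling is separating. Suppose that distinct $x$ and $y$ have no disjoint neighbourhoods. Put $l = x \wedge y$ and $h = x \vee y$, so that $h \not\leq l$. Let $\Sigma$ consist of the closed sequents $\rightarrow (p,\dn l)$ and $\rightarrow (\Diamond q,\up\top)$, and let $S$ be the open sequent $(\Diamond\Box p,\up h) \rightarrow$. In a model of $\Sigma$ every world has a successor, so the values of $\Box p$ and $\Diamond\Box p$ are everywhere at most $l$. Hence $\Sigma \models S$, and $S$ has a derivation from $\Sigma$.

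Let $E$ be the finite set of all $a$ such that $\up a$ or $\dn a$ is a label in an application of~\eqref{eq: k} in this derivation. Among the sets $\up a$ and $\dn a$, $a \in E$, take those that miss $x$. The complement of their union is a neighbourhood of $x$. Form a neighbourhood of $y$ in the same way, and let $g$ belong to both. Then each $\up a$ or $\dn a$, $a \in E$, that contains $g$ contains $x$ and $y$. Therefore, for $a \in E$,
\begin{equation}
\label{eq: generic}
a \leq g \iff a \leq g \wedge l
\qquad\text{and}\qquad
g \leq a \iff g \vee h \leq a
\end{equation}

Define a valuation $v$ recursively. Put
\[
v(p) = g \wedge l, \qquad v(\Box p) = g, \qquad v(\Diamond\Box p) = g \vee h
\]
Give the other variables the value $\top$, give every other formula $\Box\varphi$ or $\Diamond\varphi$ the value $v(\varphi)$, and evaluate connectives by their tables.

The axioms and the members of $\Sigma$ hold at $v$, and the structural rules preserve this property. By~\eqref{eq: generic}, a bound $\alpha$ with label $\up a$ or $\dn a$, $a \in E$, holds at $v$ if and only if $\alpha^\sharp$ does. So the applications of~\eqref{eq: k} in the derivation preserve it too. Thus $S$ holds at $v$, which contradicts $h \leq g \vee h$.

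\medskip
$(iii) \Rightarrow (i)$. By Theorem~\ref{t: main}$(ii)$ and Remark~\ref{r: three variables}, the logic is continuous for the given labelling. We work in its topology.\footnote{The rest of the argument follows familiar lines from the theory of compact topological lattices, cf.~\cite[Chapter~VII]{CLD}.} The map $(x,y) \mapsto \{x,y\}$ from $V^2$ to $\K(V)$ is continuous, hence so is $\wedge$. It follows that all the sets $\up a$ and $\dn a$ are closed.

Let $x \not\leq y$. The infimum of $\up x$ lies in the open set $\overline{\dn y}$. So $\up x$ has a basic neighbourhood
\[
\{ X \in \K(V) : X \subseteq U, \ X \cap D_1 \neq \emptyset, \ldots, X \cap D_s \neq \emptyset \}
\]
all of whose members satisfy $\inf X \not\leq y$. Choose a closed set $C$ with $\up x \subseteq \inter C$ and $C \subseteq U$. It belongs to this neighbourhood. Thus, $b = \inf C$ satisfies $b \not\leq y$ and $\up x \subseteq \inter \up b$.

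Every $z \notin \inter\up b$ satisfies $x \not\leq z$. By the dual of the preceding paragraph, there is $a_z$ such that $x \not\leq a_z$ and $z \in \inter \dn a_z$. By compactness, $\up b$ and finitely many $\dn a_z$ cover $V$, which is~\eqref{eq: hyper}. By symmetry, the dual of $V$ is hypercontinuous as well.

As in the first part of the proof, the interval topology is now Hausdorff. It is coarser than the given compact topology, so the two coincide. Hence the connectives are continuous in the interval topology.
\end{proof}

A finite lattice satisfies~\eqref{eq: hyper}, with $b = x$ and the $a_i$ listing the elements outside $\up x$. A complete chain satisfies it with $r = 1$: let $b = a_1$ lie strictly between $y$ and $x$ or, if there is no such element, let $b = x$ and $a_1 = y$. The condition also passes to arbitrary products. One works in a coordinate where $x \not\leq y$, and extends $b$ by $\bot$ and each $a_i$ by $\top$. Thus, the condition on $V$ in Theorem~\ref{t: lattice} holds for all products of finite lattices and complete chains.

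\begin{corollary}
For a distributive complete lattice $V$, the calculus \lvk{} is strongly complete if and only if $V$ is completely distributive and all connectives are continuous in the interval topology.
\end{corollary}

\begin{proof}
By Raney's theorem~\cite{Raney}, a complete lattice is completely distributive if and only if~\eqref{eq: hyper} can always be met with $r = 1$. This condition is self-dual, so such a lattice and its dual are hypercontinuous. Conversely, hypercontinuous lattices are continuous in the sense of domain theory~\cite{GL}. A distributive complete lattice that is continuous and has a continuous dual is completely distributive~\cite[Section~I-3]{CLD}.
\end{proof}

\begin{example}
On $[0,1]$ with the {\L}ukasiewicz connectives, or any other continuous ones, \lvk{} is strongly complete. The G\"odel and product implications are discontinuous at $(0,0)$. So, with either of them, no sound calculus is strongly complete for any separating labelling. The same negative conclusion holds for an atomless complete Boolean algebra, even without connectives, since such an algebra is not completely distributive.
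\end{example}

\section{The number of premises of the modal rule}
\label{s: premises}

Rules~\eqref{eq: kk} and~\eqref{eq: k} have one premise each. In this section we determine when this is possible for other modalities. The logic is assumed to be continuous.

For $X,Y \subseteq V$, write $X \sim Y$ if $Q(X) = Q(Y)$ for all modalities $Q$ of the language. Note that $X \sim \cl X$. By a \emph{class} we mean an equivalence class of $\sim$ on $\K(V) \setminus \{\emptyset\}$. Classes are closed in $\K(V)$, and hence compact.

\begin{definition}
The modalities are \emph{convex} if $X \cup \{y\} \sim X$ whenever $X$ and $Y$ are nonempty closed sets, $X \sim Y$, and $y \in Y$.
\end{definition}

The pair $\Box,\Diamond$ is convex. Non-contingency, from Example~\ref{e: noncontingency}, is not, because $\{0\} \sim \{1\}$ but $\{0,1\} \not\sim \{0\}$.\footnote{For non-contingency, calculi with at most two premises per rule are given in~\cite{SWZ}. They use the Boolean connectives and names for worlds, so Theorem~\ref{t: premises}$(ii)$ does not apply to them.}

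\begin{theorem}
\label{t: premises}
Let the logic be continuous.
\begin{itemize}
\item[$(i)$] If the modalities are convex, then \mvq{} remains strongly complete when~\eqref{eq: modal} is restricted to one premise.
\item[$(ii)$] If they are not convex and there are no propositional connectives, then no sound calculus with a finite bound on the number of premises of its inferences is strongly complete.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of part $(i)$]
We use Section~\ref{s: canonical} for the restricted calculus, with $\Phi = \F$. It suffices to find, for each $u \in W_\Sigma$, a set of successors $R(u) \subseteq W_\Sigma$ such that
\[
Q(\{v(\varphi) : v \in R(u)\}) = u(Q\varphi) \qquad\text{for all } Q \text{ and } \varphi
\]
The canonical model theorem and strong completeness then follow as before.

If the empty profile belongs to $\Omega_u$, take $R(u) = \emptyset$. Assume that it does not. Lemma~\ref{l: profiles}, applied to the test $(p,\emptyset) \rightarrow$, shows that $\Omega_u \neq \emptyset$. Hence $\Omega_u$ is a product of classes $\Cl_\psi$, $\psi \in \F$. Let $B_\psi$ be the closed set $\bigcup \Cl_\psi$, and put
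\[
R(u) = \{ v \in W_\Sigma : v(\psi) \in B_\psi \text{ for all } \psi \}
\]
Fix $\varphi$ and let $Y = \{v(\varphi) : v \in R(u)\}$. This is a closed subset of $B_\varphi$, and we have to prove that $Y \in \Cl_\varphi$.

Suppose that no member of $\Cl_\varphi$ is included in $Y$. Then each member meets an open set whose closure is disjoint from $Y$. Since $\Cl_\varphi$ is compact, finitely many such open sets suffice. The union $A$ of their closures is disjoint from $Y$ and meets every member of $\Cl_\varphi$. Put $C_\varphi = A \cap B_\varphi$, and $C_\psi = B_\psi$ for $\psi \neq \varphi$. The product of these sets is disjoint from $W_\Sigma$. By Lemma~\ref{l: separation}$(b)$, all members of $\Omega_u$ clash with one and the same test. This contradicts Lemma~\ref{l: profiles}.

Thus, $X \subseteq Y \subseteq B_\varphi$ for some $X \in \Cl_\varphi$. By convexity and induction, $X \cup Y_0 \in \Cl_\varphi$ for all finite $Y_0 \subseteq Y$. Every neighbourhood of $Y$ in $\K(V)$ contains such a set, and $\Cl_\varphi$ is closed. Hence $Y \in \Cl_\varphi$.
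\end{proof}

For part $(ii)$, we construct hypotheses that exclude a certain valuation. That valuation will be realized in $N+1$ models, no two of which can be excluded by the same premise. The next lemma is the combinatorial core. For $\P_0 \subseteq \P$, $H \subseteq V^{\P_0}$, and $p \in \P_0$, we write $H(p) = \{a(p) : a \in H\}$.

\begin{lemma}
\label{l: scenarios}
Assume that the modalities are not convex, and let $N \geq 1$. There are a finite $\P_0 \subseteq \P$, a closed set $G \subseteq V^{\P_0}$, and nonempty sets $H_0,\ldots,H_N \subseteq V^{\P_0}$ with the following properties.
\begin{itemize}
\item[$(a)$] $H_j(p) \sim H_0(p)$ for all $j$ and all $p \in \P_0$.
\item[$(b)$] No nonempty $H \subseteq G$ satisfies $H(p) \sim H_0(p)$ for all $p \in \P_0$.
\item[$(c)$] If $j \neq k$, $a \in H_j \setminus G$, and $b \in H_k \setminus G$, then there is $g \in G$ such that $g(p) \in \{a(p),b(p)\}$ for all $p \in \P_0$.
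\end{itemize}
\end{lemma}

\begin{proof}
There are a class $\Cl$ with union $B$, a set $X \in \Cl$, and $y \in B$ such that $Y = X \cup \{y\} \notin \Cl$. In particular, some modality is not constant on the nonempty sets. By Lemma~\ref{l: markers}, there are $c \in Z \subseteq V$ with $Z \not\sim \{c\}$. So every nonempty set equivalent to $Z$ has an element other than $c$. There are two cases.

\medskip
\noindent$\bullet$ \emph{Let $B \notin \Cl$.}
The closed sets $\{X' \in \Cl : x \in X'\}$, $x \in B$, have an empty intersection. By compactness, some finite subset of $B$ is included in no member of $\Cl$. Let $\{x_1,\ldots,x_r\}$ be a minimal such subset. Then $r \geq 2$, and for each $t$ there is $X_t \in \Cl$ that contains all $x_s$ with $s \neq t$.

Choose $m$ with $r^m > N$. The variables are $p_1,\ldots,p_m$ and $q_\sigma$, for $\sigma \in \{1,\ldots,r\}^m$. The closed set $G$ is defined by the requirements
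\begin{equation}
\label{eq: sigma}
q_\sigma = c \quad\text{or}\quad p_i = x_{\sigma(i)} \text{ for some } i
\end{equation}
one for each $\sigma$. Let $H_\sigma$ consist of the assignments such that
\begin{itemize}
\item[--] each $p_i$ has a value in $X_{\sigma(i)}$,
\item[--] all $q_\tau$ have values in $Z$, and at most one of them has a value other than $c$, and
\item[--] the requirements~\eqref{eq: sigma} hold for all indices $\tau \neq \sigma$.
\end{itemize}
Any $N+1$ of the sets $H_\sigma$ will do.

Giving all $q_\tau$ the value $c$ shows that $H_\sigma(p_i) = X_{\sigma(i)} \in \Cl$. Also, $H_\sigma(q_\tau) = Z$. This is clear for $\tau = \sigma$. For $\tau \neq \sigma$, choose $i$ with $\tau(i) \neq \sigma(i)$ and give $p_i$ the value $x_{\tau(i)} \in X_{\sigma(i)}$, which leaves $q_\tau$ free. This proves $(a)$.

Suppose that $H$ violates $(b)$. Then $\cl H(p_i) \in \Cl$, so for each $i$ there is $\sigma(i)$ with $x_{\sigma(i)} \notin H(p_i)$. By~\eqref{eq: sigma}, $H(q_\sigma) = \{c\}$, which is not equivalent to $Z$. This is a contradiction.

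For $(c)$, let $a \in H_\sigma \setminus G$ and $b \in H_\tau \setminus G$, where $\sigma \neq \tau$. The only $q$-variable that differs from $c$ is $q_\sigma$ in $a$, and $q_\tau$ in $b$. Let $g$ be $a$ with the value of $q_\sigma$ replaced by $b(q_\sigma) = c$. Then $g \in G$.

\medskip
\noindent$\bullet$ \emph{Let $B \in \Cl$.}
For finite $X_0 \subseteq X$, consider the closed sets
\[
\{ X' \in \Cl : X_0 \cup \{y\} \subseteq X' \subseteq Y \}
\]
They decrease as $X_0$ grows, and their intersection is empty, because $Y \notin \Cl$. Fix $X_0$ for which this set is empty.

Let $J = (\{0,\ldots,N\} \times X_0) \cup \{(0,y)\}$. The variables are $p_0,\ldots,p_N$ and $q_{i,x}$, for $(i,x) \in J$. We say that $p_i$ and $q_{i,x}$ have \emph{index} $i$. The closed set $G$ is defined by the requirements
\begin{equation}
\label{eq: marker}
q_{i,x} = c \quad\text{or}\quad p_i = x \qquad\qquad (i,x) \in J
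\end{equation}
and by the \emph{links}
\[
L_i : \ \ p_i \in Y \ \text{ or } \ p_{i+1} = y \quad (i < N),
\qquad\qquad
L_N : \ \ p_N \in Y
\]
Let $H_j$ consist of the assignments such that
\begin{itemize}
\item[--] $p_i$ has a value in $B$ for $i \leq j$, and in $X$ for $i > j$,
\item[--] all $q_{i,x}$ have values in $Z$, and
\item[--] the requirements~\eqref{eq: marker} and all links other than $L_j$ hold.
\end{itemize}

Fix $x_0 \in X$. The assignment that gives every $p_i$ the value $x_0$ and every $q_{i,x}$ the value $c$ belongs to $H_j$. It stays in $H_j$ if we change one $p_i$ to any value permitted by the first item and, when $i < j$, also change $p_{i+1}$ to $y$. It stays in $H_j$ as well if, instead, we change one $q_{i,x}$ to any element of $Z$ and $p_i$ to $x$. Hence $H_j(p_i)$ is $B$ or $X$, and $H_j(q_{i,x}) = Z$. Since $B \sim X$, this proves $(a)$.

Suppose that $H$ violates $(b)$. Each $H(q_{i,x})$ has an element other than $c$. By~\eqref{eq: marker}, $X_0 \subseteq H(p_i)$ for all $i$, and $y \in H(p_0)$. Whenever $y \in H(p_i)$, we have $H(p_i) \not\subseteq Y$, by the choice of $X_0$ and because $\cl H(p_i) \in \Cl$. For $i < N$, the link $L_i$ then gives $y \in H(p_{i+1})$. By induction, $H(p_N) \not\subseteq Y$, contrary to $L_N$.

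For $(c)$, we may assume that $j < k$. Since $b$ satisfies $L_j$ and $y \in Y$, there is $t \in \{j,j+1\}$ with $b(p_t) \in Y$. Let $g$ agree with $b$ on the variables of index at most $t$, and with $a$ on the others. Each requirement~\eqref{eq: marker} involves a single index, so it holds in $g$. For $i < t$, we have $i \neq k$, and $g$ inherits $L_i$ from $b$. For $i \geq t$, we have $g(p_i) \in Y$, so $L_i$ holds. Hence $g \in G$.
\end{proof}

\begin{proof}[Proof of part $(ii)$ of Theorem~\ref{t: premises}]
Consider a sound calculus whose inferences have at most $N \geq 1$ premises, and apply Lemma~\ref{l: scenarios}. By Lemma~\ref{l: markers}, there are a modality $Q_0$ and a nonempty $Z'$ with $Q_0(Z') \neq Q_0(\emptyset)$. Add a new variable $p'$ to $\P_0$, and replace $G$ with $G \times V$ and each $H_j$ with $H_j \times Z'$. Properties $(a)$--$(c)$ persist, and $(b)$ now holds for $H = \emptyset$ too. By $(a)$ and $(b)$, no $H_j$ is included in $G$. So, by $(c)$, $G$ is nonempty. Fix $g_0 \in G$.

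In the models below, the variables outside $\P_0$ have one fixed value everywhere. For $a \in V^{\P_0}$, let $w_a \in V^\F$ be the valuation of a world without successors at which $\P_0$ is evaluated by $a$. There are no connectives, so every formula other than a variable has the form $Q\varphi$ and has the value $Q(\emptyset)$ there. Hence all $w_a$ agree outside $\P_0$.

Let $M_j$ be the model with a root, at which $\P_0$ is evaluated by $g_0$, and one successor of the root for each $a \in H_j$. This successor has no successors of its own, and its valuation is $w_a$. By $(a)$ and the preceding paragraph, the roots of $M_0,\ldots,M_N$ have the same valuation $u$. The set
\[
W^* = \{u\} \cup \{ w_g : g \in G \}
\]
is closed in $V^\F$. Let $\Sigma^*$ be the set of all sequents that hold at every point of $W^*$, and let $\Sigma$ consist of its closed members.

In a model of $\Sigma$, the valuation of every world lies in $W^*$. Indeed, a valuation outside $W^*$ belongs to $[\Gamma]$ for some open box $\Gamma$ with $[\Gamma] \cap W^* = \emptyset$, and then $\Gamma \rightarrow$ belongs to $\Sigma$. In particular, every world evaluates $\P_0$ by an element of $G$. No world has the valuation $u$, since the assignments at its successors would form a set violating $(b)$. Hence $Q_0p'$ has the value $Q_0(\emptyset)$ at all worlds.

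Let $A$ be a closed label that contains $Q_0(Z')$ but not $Q_0(\emptyset)$. The open sequent $(Q_0p',A) \rightarrow$ is entailed by $\Sigma$. It fails at $u$, so it is not in $\Sigma^*$. To see that it is not derivable from $\Sigma$, we show that $\Sigma^*$ is closed under the inferences of the calculus.

Let an inference have its premises in $\Sigma^*$. By soundness, they entail its conclusion. For $g \in G$, the one-world model with the valuation $w_g$ satisfies the premises, so the conclusion holds at $w_g$. It remains to consider $u$.

Each premise fails in at most one of the models $M_j$. Otherwise, it would fail at $w_a$ and at $w_b$, where $a \in H_j \setminus G$, $b \in H_k \setminus G$, and $j \neq k$. The valuations at which a sequent fails form a product of subsets of $V$. So the premise would also fail at $w_g$, for the $g \in G$ given by $(c)$, which is impossible.

There are at most $N$ premises and $N+1$ models. Thus, some $M_j$ satisfies all the premises, and the conclusion holds at its root, that is, at $u$.
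\end{proof}

\section{Extensions of \lvk{} and \mvq{}}
\label{s: extensions}

We first add frame conditions to \lvk{}. Let $\varphi \preceq \psi$ abbreviate the set of sequents $(\varphi,\up a) \rightarrow (\psi,\up a)$, $a \in V$. With seriality we associate the axioms $\Box\varphi \preceq \Diamond\varphi$. For $h,j \geq 0$, with the condition
\begin{equation}
\label{eq: frame}
u R^h v \ \text{ and } \ u R^j w \ \text{ imply } \ vRw
\end{equation}
we associate the axioms
\begin{equation}
\label{eq: frame axioms}
\Diamond^h\Box\varphi \preceq \Box^j\varphi
\qquad\text{and}\qquad
\Diamond^j\varphi \preceq \Box^h\Diamond\varphi
\end{equation}
The pairs $(h,j) = (0,0)$, $(0,2)$, $(1,0)$, and $(1,1)$ give reflexive, transitive, symmetric, and Euclidean relations, respectively. So the next theorem covers the six classes of models in~\cite[Theorem~21]{KK}.

\begin{theorem}
Assume condition $(i)$ of Theorem~\ref{t: lattice}. Choose any set of frame conditions, each of which is seriality or an instance of~\eqref{eq: frame}. The extension of \lvk{} with the associated axioms is sound and strongly complete with respect to the models satisfying these conditions.
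\end{theorem}

\begin{proof}
The values of $\Box^j\psi$ and $\Diamond^j\psi$ at $u$ are the infimum and the supremum of the values of $\psi$ at the worlds $w$ with $uR^jw$. If $vRw$, then $I(v,\Box\varphi) \leq I(w,\varphi) \leq I(v,\Diamond\varphi)$. Soundness follows from these two facts.

For completeness, construct the canonical model of the extended calculus with $\Phi = \F$ and the relation~\eqref{eq: lattice relation}. Additional axioms do not affect the proof of the canonical model theorem in Section~\ref{s: lattices}. So we only have to verify the frame conditions.

If the sequents $\varphi \preceq \psi$ are axioms, then $u(\varphi) \leq u(\psi)$ for all $u \in W_\Sigma$. Otherwise,~\eqref{eq: approx} would give $b$ such that $(\varphi,\up b) \rightarrow (\psi,\up b)$ fails on a neighbourhood of $u$, contrary to~\eqref{eq: interior}. The seriality axioms therefore exclude worlds without successors, at which they would give $\top \leq \bot$. In the presence of~\eqref{eq: frame axioms}, let $u R_\Sigma^h v$ and $u R_\Sigma^j w$. For all $\varphi$,
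\[
v(\Box\varphi) \leq u(\Diamond^h\Box\varphi) \leq u(\Box^j\varphi) \leq w(\varphi)
\leq u(\Diamond^j\varphi) \leq u(\Box^h\Diamond\varphi) \leq v(\Diamond\varphi)
\]
Hence $v R_\Sigma w$.
\end{proof}

We end with many-valued accessibility, for an arbitrary $V$. A \emph{weighted model} is a Kripke model together with a function $\rho : R \rightarrow V$. The table of a modality is now a function $Q : 2^{V \times V} \rightarrow V$, and
\[
I(u,Q\varphi) = Q(\{ (\rho(u,v),I(v,\varphi)) : uRv \})
\]
For example, the necessity of~\cite{Fitting92,Bou} has the table $Q(X) = \inf\{ e \supset x : (e,x) \in X \}$.

Take as the open labels of $V \times V$ the finite unions of products of open labels. A \emph{weighted sequent} is a sequent whose labels are labels of $V \times V$. Its \emph{section} at $e \in V$ results from replacing each label $B$ with $B_e = \{x : (e,x) \in B\}$. A weighted sequent has finitely many distinct sections, and they are ordinary sequents.

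Profiles now take values in $2^{V \times V}$, with fitting and clashing defined as before. Rule~\eqref{eq: modal} takes the following form. If every profile that fits $\Gamma$ clashes with one of finitely many weighted sequents $(\varphi_j,D_j) \rightarrow \Delta_j$, then $\Gamma \rightarrow$ may be inferred from all their sections. Thus, derivations still consist of ordinary sequents.

\begin{theorem}
This calculus is sound for weighted models. If the conditions of Definition~\ref{d: continuous} hold, with $V \times V$ in place of $V$ in the clause on modalities, then it is strongly complete for them and has the subformula property stated in Theorem~\ref{t: main}$(i)$.
\end{theorem}

\begin{proof}
If the profile of a world $u$ clashes with $(\varphi,D) \rightarrow \Delta$, then some successor $v$ has $(\rho(u,v),I(v,\varphi)) \in D$, and the section at $\rho(u,v)$ fails at $v$. This gives soundness.

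For completeness, $W_\Sigma$ and Lemmas~\ref{l: cover},~\ref{l: separation}$(a)$, and~\ref{l: connectives} are unchanged. Let a test be a closed weighted sequent $(\varphi,D) \rightarrow \Delta$ all of whose sections are derivable. With $\K(V \times V)$ in place of $\K(V)$, the proof of Lemma~\ref{l: profiles} applies word for word. So each $u \in W_\Sigma$ has a profile $\pi_u \in \Omega_u$ that clashes with no test. Put
\[
R(u) = \{ (e,v) \in V \times W_\Sigma : (e,v(\psi)) \in \pi_u(\psi) \text{ for all } \psi \in \Phi \}
\]

We claim that $\{(e,v(\varphi)) : (e,v) \in R(u)\} = \pi_u(\varphi)$ for $\varphi \in \Phi$. Suppose that $z \in \pi_u(\varphi)$ is missing from the left side. Put $C_\varphi = \{z\}$, and $C_\psi = \pi_u(\psi)$ for $\psi \neq \varphi$. Apply~\eqref{eq: separation} in $V \times V$ and use the compactness of $V \times W_\Sigma$. We obtain finitely many triples $(\psi_k,U_k,A_k)$, with $U_k$ an open label, $A_k$ a closed label, and $C_{\psi_k} \subseteq U_k \subseteq A_k$, such that no $(e,v) \in V \times W_\Sigma$ has $(e,v(\psi_k)) \in A_k$ for all $k$.

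By Lemma~\ref{l: separation}$(a)$, for every $e$ the box of all $(\psi_k,(A_k)_e)$ is refutable. Form $(\varphi,D) \rightarrow \Delta$ from the $U_k$ as in the proof of Lemma~\ref{l: separation}$(b)$. By Lemma~\ref{l: cover}, all its sections are derivable. So it is a test, and $\pi_u$ clashes with it. This contradiction proves the claim.

Take $V \times W_\Sigma$ as the set of worlds. Let the successors of $(d,u)$ be the pairs $(e,v) \in R(u)$, each with the weight $e$, and let a variable $p \in \Phi$ have the value $u(p)$ at $(d,u)$. By the claim, Lemma~\ref{l: connectives}, and induction, every $\varphi \in \Phi$ has the value $u(\varphi)$ at $(d,u)$. The proof concludes as in Section~\ref{s: canonical}.
\end{proof}

\end{document}
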